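\documentclass[10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\def\IR{{\mathbb R}}

\begin{document}

\title{\LARGE \bf Prescribed-time convergence with input constraints from the whole feasible set: A cut locus criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we ask when a single bounded feedback law can bring a control-affine system to a set $S$ by a prescribed time $T$ from every state whose minimum time is less than $T$. We consider $C^1$ dynamics and a compact target that is invariant under zero input and attainable in small time, and we assume that the set of these feasible states is bounded. If the input set is strictly convex and the graph of the minimum time function satisfies a cone condition, we show that a smooth time-varying feedback with this property exists if and only if $T$ is at most the time distance $T_c$ from the cut locus to $S$. If $T>T_c$, no controller whose trajectories depend continuously on the initial state has the property. When the minimum time function is locally Lipschitz, the criterion is also equivalent to the existence of smooth control Lyapunov functions that certify the minimum time up to any factor greater than one. For input sets that are only convex, it suffices that the optimal controls are unique and have controllable linearizations. Finally, we apply the results to linear systems and, for short horizons, to triangular systems, and we show that strict convexity cannot be removed from the criterion.
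\end{abstract}

\section{Introduction}

Many control tasks come with a deadline, and the actuators that must meet it are limited. Deadlines have led to the notions of finite-time stability \cite{bhat}, fixed-time stability \cite{polyakov} and prescribed-time regulation \cite{song}. With bounded inputs, a deadline $T$ can be met only from states whose minimum time $\tau(x)$ to the target is at most $T$. We call $D_T=\{x\;|\;\tau(x)<T\}$ the \textit{feasible set}. Up to its boundary, it is the largest domain that any design can have.

Several methods treat temporal and input constraints together, beginning with the controllability functions of \cite{korobov}. The authors of \cite{garg19} consider single-input systems with a control Lyapunov function (CLF) that obeys quadratic bounds and has relative degree one. They obtain convergence to a set $S$ in time $T$ from a sublevel set $D_M$ of the CLF, and convergence in a longer time from a second set $\bar D$. A quadratic program with an estimate of the domain of fixed-time convergence is given in \cite{garg22}. In \cite{tubes}, the state is kept in a shrinking tube, and the gap between this tube and the optimal one is left for future work. The authors of \cite{xie} construct bounded linear time-varying feedback for controllable linear systems with no eigenvalue in the open right half-plane, provided that $T$ is large enough. In these works, the certified domain is determined by a chosen Lyapunov or barrier function, and it is in general smaller than $D_T$.

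Nearly time-optimal feedback has been studied separately. The patchy feedback of \cite{ancona07} reaches a neighborhood of the target in nearly minimum time, but it is discontinuous. The authors of \cite{prieur} use hybrid switching around the cut locus of a driftless system. In \cite{ancona20}, continuous laws are built around the switching manifolds of a known optimal synthesis. For infinite-horizon problems without input constraints, \cite{kunisch} gives smooth laws that are nearly optimal in the uniform sense when the value function is $C^1$ or semiconvex, and in $L^p$ under weaker regularity. To our knowledge, no earlier result characterizes when a continuous feedback for a nonlinear system meets the deadline from all of $D_T$.

In this paper, we give such a characterization. Let $T_c$ be the infimum of $\tau$ over the cut points, which are the points where no optimal trajectory can be prolonged backward. Suppose that the input set is strictly convex, for example an interval or a ball, and that the graph of $\tau$ satisfies a cone condition. We prove that a smooth feedback serves all of $D_T$ if and only if $T\le T_c$ (Theorem \ref{th:main}). The function $\tau$ need not be Lipschitz, and nothing is assumed about switchings or about uniqueness of optimal controls. For general convex input sets, we prove that such a feedback exists if the optimal controls are unique and have controllable linearizations (Theorem \ref{th:unique}). The principle that optimality in both directions of time forces regularity is known for Hamilton--Jacobi equations with smooth, strictly convex Hamiltonians \cite{barron}. The Hamiltonians here are neither smooth nor strictly convex, and $\tau$ may be nonsmooth even when $T_c=\infty$. We deal with this by averaging only along the directions in which the system can move.

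In contrast to \cite{garg19,garg22,tubes,xie}, the domain obtained here can be enlarged by boundary points at most. Under the hypotheses of \cite{garg19}, we show that the cone condition holds and that $T_c>0$. Thus $D_M$ can be replaced by $D_T$, with an input that is still continuous in time, exactly when $T\le T_c$. Our results also cover several inputs and point targets in dimension $n\ge2$, which those hypotheses exclude. The price is that our feedback is built from $\tau$ and is not explicit. Throughout, we require $C^1$ dynamics, a compact target that is invariant under zero input and attainable in small time, and a bounded feasible set.

Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:design} contains the construction and the main results. Examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:concl}. Auxiliary proofs are in the appendices.

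\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\|x\|_S$ for the distance from $x$ to $S$, $\textrm{int}(S)$ and $\textrm{bd}(S)$ for the interior and the boundary, and $L_fV$ for the Lie derivative. Smooth means $C^\infty$. For a locally Lipschitz function $W$, we set
\begin{align*}
D^+W(z;\zeta)=\limsup_{s\downarrow0}\frac{W(z+s\zeta)-W(z)}{s}.
\end{align*}
A convex set is \textit{strictly convex} if the midpoint of any two distinct points of the set is an interior point. The letter $C$ denotes constants that may change from line to line.

\begin{Definition}
Let $E$ be a closed subset of a Euclidean space. A vector $\zeta$ is \textit{inward} at $z_0\in E$ if there is $r>0$ such that $z+\lambda\zeta'\in E$ whenever $z\in E$, $\|z-z_0\|<r$, $\|\zeta'-\zeta\|<r$ and $0\le\lambda<r$.
\end{Definition}

A covector $P$ is a \textit{proximal normal} to $E$ at $z\in E$ if $P(z'-z)\le C\|z'-z\|^2$ for all $z'\in E$. The \textit{Clarke normal cone} $\mathcal N_E(z_0)$ is the closed convex hull of the limits of proximal normals at points tending to $z_0$. Its polar is the \textit{Clarke tangent cone} $\mathcal T_E(z_0)$. We use three known facts.
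\begin{itemize}
\item[(F1)] $\zeta\in\mathcal T_E(z_0)$ if and only if, for all $z_j\to z_0$ in $E$ and $h_j\downarrow0$, there are $\zeta_j\to\zeta$ with $z_j+h_j\zeta_j\in E$ \cite[Sec.~2.4]{clarke}.
\item[(F2)] If $\mathcal N_E(z_0)$ contains no line, then there is an inward vector at $z_0$. This is due to Rockafellar; see \cite[Sec.~2.5]{clarke}.
\item[(F3)] Let a function $W$ and a vector field $X$ be locally Lipschitz on an open set, with $L_XW\le c$ almost everywhere. For any positive continuous functions $\epsilon_1,\epsilon_2$, there is a smooth $V$ on this set with $|V-W|<\epsilon_1$ and $L_XV\le c+\epsilon_2$ \cite[Thm.~B.1]{lsw}.
\end{itemize}

\section{Prescribed-time Control Design}\label{sec:design}

We study the system
\begin{align}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\IR^n,\quad u\in U\subset\IR^m,
\end{align}
where $f,g$ are $C^1$ and $U$ is compact and convex with $0\in\textrm{int}(U)$. Controls are measurable functions with values in $U$. The target $S$ is nonempty and compact, and $\tau(x)\in[0,\infty]$ is the infimum of the times in which $x$ can be steered to $S$. A control on $[0,\tau(x)]$ that steers $x$ to $S$ is \textit{optimal}, and so is its trajectory. For a deadline $T\in(0,\infty)$, define
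\begin{gather*}
D_T=\{x\;|\;\tau(x)<T\},\qquad R_T=\{x\;|\;\tau(x)\le T\},\\
\Omega=\{(t,x)\;|\;t\ge0,\ t+\tau(x)<T\}.
\end{gather*}

\begin{Problem}\label{P1}
Find a continuous feedback $k:\Omega\to U$ such that, from each point of $\Omega$, the system \eqref{sys} with $u=k(t,x)$ has a unique forward solution, which exists and stays in $\Omega$ for all later $t<T$.
\end{Problem}

\begin{Assumption}\label{as1}
The set $S$ is forward invariant for $\dot x=f(x)$, $\tau(x)\to0$ as $\|x\|_S\to0$, and $R_T$ is bounded.
\end{Assumption}

Under Assumption \ref{as1}, a solution of Problem \ref{P1} gives $\tau(x(t))<T-t$, and hence $x(T)\in S$. With $u=0$ afterwards, we have $x(t)\in S$ for all $t\ge T$ and all $x(0)\in D_T$. This is the objective of \cite[Problem 1]{garg19} with the domain $D_T$. No control achieves it outside $R_T$, which is the closure of $D_T$.

A trajectory that reaches $S$ within time $T$ lies in $R_T$ until it arrives. We may therefore multiply $f,g$ by a cutoff function equal to one on a large ball around $R_T$. This changes neither $R_T$ nor the optimal trajectories in it. So in the proofs, $f$ and $g$ have compact support, and $M$ is a bound on $\|f+gu\|$. The following facts are standard; see \cite[Ch.~7--8]{cs}. On a bounded time interval, the set of controls is compact and metrizable in the weak$^*$ topology, and the trajectory depends continuously on the control and the initial state. Optimal controls exist wherever $\tau<\infty$, and under Assumption \ref{as1} the map $\tau:\IR^n\to[0,\infty]$ is continuous.

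\begin{Definition}[cf.\ \cite{prieur,colombo}]
A point $x$ with $0<\tau(x)<\infty$ is a \textit{cut point} if it lies on no optimal trajectory that starts at another point. The \textit{cut time} $T_c\in[0,\infty]$ is the infimum of $\tau$ over all cut points.
\end{Definition}

\begin{Remark}\label{rem:ext}
If $T\le T_c$, then every $x\in D_T\setminus S$ lies on an optimal trajectory that starts in $\{\tau=T\}$. Indeed, the points of $R_T$ with an optimal trajectory through $x$ form a compact set. Let $y$ maximize $\tau$ on it. If $\tau(y)<T$, then $y$ is not a cut point, and a short optimal arc ending at $y$ contradicts maximality.
\end{Remark}

The negative result applies to a wider class of controllers, which may have memory or know the initial state.

\begin{Definition}
A \textit{continuous controller} on $K\subset\IR^n$ assigns to each $x_0\in K$ a control such that the trajectories $x(t;x_0)$ are jointly continuous on $[0,T]\times K$ and $x(T;x_0)\in S$.
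\end{Definition}

A solution of Problem \ref{P1} is a continuous controller on $D_T$. Forward uniqueness gives continuous dependence for $t<T$, and the speed bound $M$ extends it to $t=T$.

We now treat time as a state. For $z=(t,x)$, $\xi=(\xi_0,\xi')\in\IR\times\IR^m$ and $v\in U$, put $\bar v=(1,v)$ and
\begin{gather*}
G(z)\xi=\big(\xi_0,\ \xi_0f(x)+g(x)\xi'\big),\qquad F(z,v)=G(z)\bar v,\\
\Phi(z)=t+\tau(x),\qquad E=\{z\;|\;\Phi(z)\le0\},\\
\Sigma=\{z\;|\;\Phi(z)=0,\ -T<t<0\}.
\end{gather*}
Then \eqref{sys} reads $\dot z=F(z,u)$. The function $\Phi$ is nondecreasing along all trajectories and constant along optimal ones. Also, $\textrm{int}(E)=\{\Phi<0\}$.

\begin{Assumption}[Cone condition]\label{as2}
The set $E$ has an inward vector at every point of $\Sigma$.
\end{Assumption}

If $\tau$ is locally Lipschitz on $D_T\setminus S$, then $(-1,0)$ is inward. The next lemma covers cases where $\tau$ is not Lipschitz. Recall that the linearization of \eqref{sys} along a pair $(x(\cdot),u(\cdot))$ is controllable if and only if no nonzero solution of $\dot p=-p\,\partial_x(f+gu)$ satisfies $p(t)g(x(t))\equiv0$.

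\begin{Lemma}\label{lem:pmp}
Let Assumption \ref{as1} hold, let $z_0=(t_0,x_0)\in\Sigma$, and suppose that the optimal control from $x_0$ is unique. Then $F(z_0,v)\in\mathcal T_E(z_0)$ for some $v\in U$. If the linearization along the optimal trajectory is controllable, then $E$ has an inward vector at $z_0$.
\end{Lemma}
\begin{proof}
The proof is in Appendix \ref{app:pmp}.
\end{proof}

By a standard construction with a transversal flow, the cone condition lets us replace $\Phi$ by a Lipschitz function.

\begin{Lemma}\label{lem:level}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\Sigma_*\subset\Sigma$ be compact. There are a smooth vector field $Z$, bounded together with its derivatives and with flow $\Psi_\lambda$, and a Lipschitz function $W$ on a neighborhood of $\Sigma_*$, such that
\begin{align}\label{W}
\textrm{sign}\,W=\textrm{sign}\,\Phi,\qquad W(\Psi_\lambda(z))=W(z)-\lambda
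\end{align}
for $z$ near $\Sigma_*$ and small $|\lambda|$.
\end{Lemma}
\begin{proof}
The proof is in Appendix \ref{app:level}.
\end{proof}

The inequality $\min_v\nabla W\cdot F(z,v)\le0$ is not convex in $\nabla W$, so ordinary mollification need not preserve it. The smoothing results of \cite{cls,rifford} require a robust form of decrease, such as decrease for the whole Clarke gradient, and we do not assume this. Instead, we average over the range of $G(z)$ only. Fix a smooth even function $\varphi\ge0$ with integral one, supported in the unit ball of $\IR^{1+m}$. For $z$ near $\Sigma_*$ and small $h>0$, define
\begin{align*}
W_h(z)&=\int W\big(z+hG(z)\xi\big)\varphi(\xi)\,d\xi,\\
w_{z,h}(\xi)&=\big[W(z+hG(z)\xi)-W(z)\big]/h,\\
Q_h(z,v)&=-\int w_{z,h}(\xi)\,\nabla\varphi(\xi)\cdot\bar v\,d\xi.
\end{align*}
The function $W_h$ is Lipschitz and $|W_h-W|\le Ch$. The function $Q_h(z,v)$ is continuous in $(h,z)$ and affine in $v$. We work under either of two conditions:
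\begin{itemize}
\item[(A)] $U$ is strictly convex and $T\le T_c$;
\item[(B)] the optimal control from each point of $D_T\setminus S$ is unique.
\end{itemize}

\begin{Lemma}\label{lem:avg}
Let Assumption \ref{as1} hold, and let $\Sigma_*,Z,W$ have the properties in Lemma \ref{lem:level}.
\begin{itemize}
\item[(i)] If $\zeta=F(z,v)+\gamma Z(z)+e$ with $v\in U$, $\gamma\in[0,1]$ and $\|e\|\le1$, then
\begin{align}\label{DW}
D^+W_h(z;\zeta)\le Q_h(z,v)-\gamma+C(h+\|e\|).
\end{align}
\item[(ii)] If (A) or (B) holds, then for every $z_0\in\Sigma_*$,
\begin{align}\label{Q}
\limsup_{z\to z_0,\ h\downarrow0}\ \min_{v\in U}Q_h(z,v)\le0.
\end{align}
Whenever $F(z_0,v)\in\mathcal T_E(z_0)$, the bound \eqref{Q} holds with this fixed $v$ in place of the minimum.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Since $G$ and $Z$ are bounded and Lipschitz, for $\|\xi\|\le1$ and small $s>0$ the point $z+s\zeta+hG(z+s\zeta)\xi$ is within $Cs(h+\|e\|+s)$ of
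\begin{align*}
\Psi_{s\gamma}\big(z+hG(z)(\xi+s\bar v/h)\big).
\end{align*}
By \eqref{W} and a change of variables,
\begin{align*}
W_h(z+s\zeta)\le{}&\int W(z+hG(z)\xi)\,\varphi(\xi-s\bar v/h)\,d\xi\\
&-s\gamma+Cs(h+\|e\|+s).
\end{align*}
At $s=0$, the integral equals $W_h(z)$ and has derivative $Q_h(z,v)$, because $\int\nabla\varphi=0$. This gives \eqref{DW}.

(ii) Let $z_j\to z_0$ and $h_j\downarrow0$. The functions $w_{z_j,h_j}$ vanish at zero and are uniformly Lipschitz on balls that exhaust $\IR^{1+m}$. Along a subsequence, they converge locally uniformly to a Lipschitz function $w$ on $\IR^{1+m}$. It suffices to find one $v\in U$ with
\begin{align}\label{mono}
w(\xi+r\bar v)\le w(\xi)\quad\text{for all }\xi\text{ and all }r>0,
\end{align}
since then $Q_{h_j}(z_j,v)\to\int\varphi\,\nabla w\cdot\bar v\le0$.

Fix $\xi$, and set $y_j=z_j+h_jG(z_j)\xi$, $\lambda_j=W(y_j)$ and $\hat y_j=\Psi_{\lambda_j}(y_j)$. Then $\lambda_j\to0$, $\hat y_j\to z_0$, and $\hat y_j\in\Sigma$ for large $j$. Consider any points of the form
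\begin{align}\label{step}
\hat y_j'=\hat y_j+rh_jF(z_0,v)+o(h_j),\quad r\in\IR,\ v\in U.
\end{align}
Since $D\Psi_{-\lambda_j}\to I$ uniformly,
\begin{align*}
\Psi_{-\lambda_j}(\hat y_j')=z_j+h_jG(z_j)(\xi+r\bar v)+o(h_j).
\end{align*}
It follows from \eqref{W} that
\begin{align}\label{lim}
w(\xi+r\bar v)-w(\xi)=\lim_{j\to\infty}W(\hat y_j')/h_j.
\end{align}
If $F(z_0,v)\in\mathcal T_E(z_0)$ and $r>0$, then (F1) provides points \eqref{step} in $E$, and \eqref{mono} follows. By Lemma \ref{lem:pmp}, this also settles case (B).

Now assume (A). Follow any trajectory from $\hat y_j$ for the signed time $rh_j$. Along a subsequence, the endpoints have the form \eqref{step}, where $v$ is a limit of the mean values of the controls. Constant controls and the monotonicity of $\Phi$ give
\begin{align}\label{sub}
w(\xi+r\bar v)\ge w(\xi)\quad\text{for all }\xi,\ r\ge0,\ v\in U.
\end{align}
Optimal trajectories from $\hat y_j$ stay in $\Sigma$ over this time, and so do the backward prolongations of Remark \ref{rem:ext}. Hence, for every $r>0$, there are $v_r^\pm\in U$ with $w(\xi\pm r\bar v_r^\pm)=w(\xi)$. By \eqref{sub}, $w$ is constant on the two corresponding segments. Letting $r\to\infty$ along a subsequence, we find $v^\pm(\xi)\in U$ such that
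\begin{align}\label{ray}
w\big(\xi\pm r\bar v^\pm(\xi)\big)=w(\xi)\quad\text{for all }r\ge0.
\end{align}

We compare a forward ray with a backward ray, in the spirit of splitting arguments in geometry \cite{cg}. Suppose that $w(\xi)<w(\eta)$ and $v^+(\xi)\ne v^-(\eta)$. For large $r$,
\begin{align*}
\big[\xi+r\bar v^+(\xi)\big]-\big[\eta-r\bar v^-(\eta)\big]=(2r+\xi_0-\eta_0)(1,v_r),
\end{align*}
where $v_r\to\frac12(v^+(\xi)+v^-(\eta))\in\textrm{int}(U)$. Thus $v_r\in U$ for large $r$, and \eqref{sub}, \eqref{ray} give $w(\xi)\ge w(\eta)$, a contradiction. So $w(\xi)<w(\eta)$ implies $v^+(\xi)=v^-(\eta)$.

Any two points where $w<\sup w$ can be compared with the same $\eta$. Therefore $v^+$ takes a single value $v$ on $\{w<\sup w\}$, and \eqref{mono} holds there. At points where $w=\sup w$, it holds for every $v$.
\end{proof}

Next, we build a barrier that limits the time lost by the closed-loop system.

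\begin{Lemma}\label{lem:bar}
Let Assumptions \ref{as1}, \ref{as2} and one of (A), (B) hold. Given $0<a<b<T$ and $\delta>0$, there is a smooth $k:\IR^{1+n}\to U$ such that no solution of $\dot z=F(z,k(z))$ passes from $\{\Phi=0\}$ to $\{\Phi=\delta\}$ within the layer
\begin{align*}
\Lambda=\{z\;|\;-b\le t\le-a,\ 0\le\Phi(z)\le\delta\}.
\end{align*}
\end{Lemma}
\begin{proof}
Apply Lemma \ref{lem:level} to the compact set $\Sigma_*=\Sigma\cap\{-\frac{b+T}2\le t\le-\frac a2\}$. It is enough to treat small $\delta$. Then $\Lambda$ is compact, it lies in the neighborhood where Lemmas \ref{lem:level} and \ref{lem:avg} apply, and $\Psi_{W(z)}(z)\in\Sigma_*$ for $z\in\Lambda$. For constants $\kappa,\epsilon_0>0$, define
\begin{align*}
\epsilon(t)=\epsilon_0e^{\kappa t},\quad Y(z)=\Psi_{\epsilon(t)}(z),\quad B=W_h\circ Y.
\end{align*}
On $\Lambda$, we have $\epsilon_1:=\epsilon(-b)\le\epsilon(t)\le\epsilon_0$ and
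\begin{align*}
DY(z)F(z,v)=F(Y(z),v)+\kappa\epsilon(t)Z(Y(z))+e,
\end{align*}
where $\|e\|\le C\epsilon(t)$ with $C$ independent of $\kappa$. By \eqref{DW}, there is $C_1$ such that, whenever $\kappa\epsilon_0\le1$ and $\epsilon_0,h$ are small,
\begin{align*}
D^+B(z;F(z,v))\le Q_h(Y(z),v)-\kappa\epsilon(t)+C_1(h+\epsilon(t)).
\end{align*}

Take $\kappa=C_1+3$. Then fix a small $\epsilon_0\le1/\kappa$ below the minimum of $W$ on $\Lambda\cap\{\Phi=\delta\}$, which is positive. For $C_1h\le\epsilon_1$, we obtain
\begin{align}\label{DB}
D^+B(z;F(z,v))\le Q_h(Y(z),v)-2\epsilon_1.
\end{align}
Moreover, $|B-W+\epsilon(t)|\le Ch$ on $\Lambda$. So for small $h$, we have $B<0$ on $\Lambda\cap\{\Phi=0\}$ and $B>0$ on $\Lambda\cap\{\Phi=\delta\}$.

On the compact set $\Gamma=\Lambda\cap\{B=0\}$, the point $Y(z)$ is within $Ch$ of $\Psi_{W(z)}(z)\in\Sigma_*$. By \eqref{Q} and the compactness of $\Sigma_*$, we can fix $h$ so small that $\min_vQ_h(Y(z),v)<\epsilon_1$ on $\Gamma$. Since $Q_h$ is continuous in $z$ and affine in $v$, a partition of unity, as in \cite{artstein}, gives a smooth $k$ with values in $U$ and $Q_h(Y(z),k(z))<\epsilon_1$ on $\Gamma$.

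Along a solution that crosses $\Lambda$, the function $B$ goes from a negative to a positive value. At its last zero, its upper right derivative is nonnegative. This contradicts \eqref{DB}.
\end{proof}

To make the input continuous at the moment of arrival, we use a local law near $S$.

\begin{Definition}
A \textit{terminal law} is a continuous map $k_0:\IR^n\to U$, zero on $S$ and locally Lipschitz outside $S$, whose closed-loop solutions cannot leave $S$ and reach $S$ in a time that tends to zero as $\|x(0)\|_S\to0$.
\end{Definition}

The criterion is proved in two steps:
\begin{itemize}
\item Theorem \ref{th:nec} shows that a cut point in $D_T$ obstructs every continuous controller.
\item Theorem \ref{th:suf} assembles the barriers of Lemma \ref{lem:bar} into one feedback on $\Omega$.
\end{itemize}
The first is a degree argument, in the tradition of \cite{brockett}.

\begin{Theorem}\label{th:nec}
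Let Assumption \ref{as1} hold and let $T>T_c$. Then there is $T'\in(0,T)$ such that no continuous controller exists on $R_{T'}$.
\end{Theorem}
\begin{proof}
Let $y$ be a cut point with $\tau(y)<T$, and suppose that a continuous controller exists on $R_{T'}$ for every $T'\in(\tau(y),T)$. The set $D_{T'}$ is bounded and open, it contains $y$, and $\tau=T'$ on its boundary. The maps $x(t;\cdot)$ form a homotopy from the identity, which has degree one at $y$, to a map that omits $y$. Hence $x(t;x_0)=y$ for some $t$ and some $x_0\in\textrm{bd}(D_{T'})$. This trajectory is in $S$ at time $T$, so
\begin{align*}
T'\le t+\tau(y)\le T.
\end{align*}
Let $T'\uparrow T$. By compactness, some trajectory starts in $\{\tau=T\}$ and reaches $y$ at time $T-\tau(y)$. Followed by an optimal trajectory from $y$, it is optimal. So $y$ is not a cut point, a contradiction.
\end{proof}

\begin{Theorem}\label{th:suf}
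Let Assumptions \ref{as1}, \ref{as2} and one of (A), (B) hold. Then Problem \ref{P1} has a smooth solution. If a terminal law exists, there is also a continuous solution under which every trajectory reaches $S$ before time $T$ and stays there, with an input that is continuous in time and zero after arrival.
\end{Theorem}
\begin{proof}
For $j\ge1$, let $T_j=(1-2^{-j})T$, $\Delta_j=T_{j+1}-T_j$ and $0<\delta_j\le\Delta_j/8$. Define
\begin{align*}
\Lambda_j&=\{0\le t\le T_j-\delta_j,\ \ T_j\le\Phi\le T_j+\delta_j\},\\
O_j&=\{t<T_j,\ \ |\Phi-T_j|<2\delta_j,\ \ x\notin S\}.
\end{align*}
The open sets $O_j$ are disjoint and locally finite in $\{\Phi<T\}$, and $\Lambda_j$ is a compact subset of $O_j$. Let $\chi_j$ be smooth, with values in $[0,1]$ and compact support in $O_j$, and equal to one on $\Lambda_j$. Let $k_j$ be the feedback of Lemma \ref{lem:bar} for $a=\delta=\delta_j$ and $b=T_j$, translated in time by $T_j$. Let $k_0$ be zero for the first claim, and the terminal law for the second. The controller is
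\begin{align}\label{k}
k(t,x)=k_0(x)+\sum_{j\ge1}\chi_j(t,x)\big(k_j(t,x)-k_0(x)\big).
\end{align}
It takes values in $U$, and it is smooth if $k_0=0$. In both cases, it is locally Lipschitz where $x\notin S$, and it equals $k_0$ near each point of $\Omega$ with $x\in S$. Hence forward solutions are unique.

Take $z_0\in\Omega$ and any $j$ with $\Phi(z_0)\le T_j-\delta_j$. Since $k=k_j$ on $\Lambda_j$ and $\Phi$ is nondecreasing, the solution from $z_0$ satisfies
\begin{align}\label{stay}
\Phi(z(t))<T_j+\delta_j\quad\text{for }t\le T_j-\delta_j.
\end{align}
It therefore stays in a compact subset of $\Omega$ up to that time. This holds for all large $j$, so $k$ solves Problem \ref{P1}.

For the second claim, choose $\delta_j$ so small that $k_0$ steers $\{\|x\|_S\le3M\delta_j\}$ to $S$ within time $\Delta_j/2$. By \eqref{stay}, $\tau(x(T_j-\delta_j))<2\delta_j$, so $\|x(T_j)\|_S\le3M\delta_j$. Consider the trajectory of $k_0$ from $(T_j,x(T_j))$. It avoids $O_i$ for $i\le j$, because $t\ge T_j$. It avoids $O_i$ for $i>j$, because $\Phi\le T_j+\Delta_j/2$ until arrival and $x\in S$ afterwards. It is therefore the closed-loop trajectory of \eqref{k}. It arrives by time $T_j+\Delta_j/2<T$, and $u(t)=k_0(x(t))$ for $t\ge T_j$.
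\end{proof}

The main result combines these theorems and adds a CLF form of the criterion.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $U$ be strictly convex. The following are equivalent:
\begin{itemize}
\item[(a)] $T\le T_c$;
\item[(b)] Problem \ref{P1} has a smooth solution;
\item[(c)] every compact subset of $D_T$ admits a continuous controller.
\end{itemize}
If $\tau$ is locally Lipschitz on $D_T\setminus S$, they are also equivalent to:
\begin{itemize}
\item[(d)] for each $\mu\in(0,1)$, there is a smooth function $V$ on $D_T\setminus S$ with
\begin{align}\label{clf}
\tau\le V\le(1+\mu)\tau,\quad\min_{u\in U}\{L_fV+L_gVu\}\le-1.
\end{align}
\end{itemize}
\end{Theorem}
\begin{proof}
Theorem \ref{th:suf} gives (a)$\Rightarrow$(b). We have already noted that (b)$\Rightarrow$(c), and Theorem \ref{th:nec} gives (c)$\Rightarrow$(a).

(a)$\Rightarrow$(d). The pair $W=\Phi$, $Z=(-1,0)$ has the properties in Lemma \ref{lem:level} for every compact $\Sigma_*\subset\Sigma$. For this pair, $Q_h(z,v)=Q_h(x,v)$ does not depend on $t$. We now let the scale depend on $x$. Take $h(x)=\sum_ih_i\psi_i(x)$, where $\{\psi_i\}$ is a locally finite smooth partition of unity on $D_T\setminus S$ with compact supports. By the choice of the constants $h_i>0$, we can make $h+\|\nabla h\|$ smaller than any given positive continuous function.

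Since $\varphi$ is even, $W_{h(x)}(t,x)=t+\tilde\tau(x)$ with $\tilde\tau$ locally Lipschitz. The proof of \eqref{DW}, with $h(x)G(z)$ in place of $hG(z)$, gives
\begin{align*}
1+D^+\tilde\tau(x;f+gv)\le Q_{h(x)}(x,v)+C(x)(h+\|\nabla h\|),
\end{align*}
where $C(\cdot)$ is locally bounded and independent of the small function $h$. Fix $\epsilon\in(0,\frac13)$. By \eqref{Q}, we can choose $h$ so that, on $D_T\setminus S$, the last term is less than $\epsilon$, $\min_vQ_{h(x)}(x,v)<\epsilon$, and $|\tilde\tau-\tau|<\epsilon\tau$. A partition of unity then gives a smooth $k:D_T\setminus S\to U$ with
\begin{align}\label{sel}
Q_{h(x)}(x,k(x))<\epsilon.
\end{align}
So $L_{f+gk}\tilde\tau\le-1+2\epsilon$ almost everywhere. By (F3), there is a smooth $\tilde V$ with $|\tilde V-\tau|<2\epsilon\tau$ and $L_{f+gk}\tilde V\le-1+3\epsilon$. For small $\epsilon$, the function $V=\tilde V/(1-3\epsilon)$ satisfies \eqref{clf}, and in fact $L_{f+gk}V\le-1$.

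(d)$\Rightarrow$(c). Given $T'<T$, choose $\mu$ with $(1+\mu)T'<(1-\mu)T$. A partition of unity gives a smooth feedback on $D_T\setminus S$ with $\dot V\le-1+\mu$. Use $u=0$ on $S$. A trajectory from $R_{T'}\setminus S$ satisfies $\tau\le V\le(1+\mu)T'$, so it stays in $D_T$ and reaches $S$ within time $V(x(0))/(1-\mu)<T$. Dependence on $x(0)$ is continuous before arrival. Near $S$, the remaining time is uniformly small and the speed is bounded, so the time and the point of arrival are continuous too. After arrival, the state follows the flow of $f$. This is a continuous controller on $R_{T'}$.
\end{proof}

\begin{Remark}
If $U=\{\|u\|\le u_M\}$, a function $V$ as in \eqref{clf} yields the time-invariant law
\begin{align*}
u=-\frac{u_M\,(L_gV)^\top}{\sqrt{\|L_gV\|^2+(\mu/u_M)^2}}
\end{align*}
outside $S$. Since $b^2/\sqrt{b^2+c^2}\ge b-c$ for $b\ge0$ and $c>0$, it gives $\dot V\le-1+\mu$. Every $x$ with $(1+\mu)\tau(x)<T$ then reaches $S$ within time $\frac{1+\mu}{1-\mu}\tau(x)$.
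\end{Remark}

The next result assumes neither strict convexity nor the cone condition. In particular, it allows componentwise input bounds.

\begin{Theorem}\label{th:unique}
Let Assumption \ref{as1} hold.
\begin{itemize}
\item[(i)] If the optimal control from each point of $D_T\setminus S$ is unique and the linearization along it is controllable, then Problem \ref{P1} has a smooth solution.
\item[(ii)] If Problem \ref{P1} has a solution, then the set of optimal controls from each point of $D_T\setminus S$ is weak$^*$ connected. It is thus either a single control or uncountable.
\end{itemize}
\end{Theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:pmp} and Theorem \ref{th:suf}.

For (ii), we use a deformation that is familiar from the theory of solution sets of differential inclusions. Let $k$ solve Problem \ref{P1}, let $\sigma=\tau(x_0)\in(0,T)$, and let $0<\epsilon<T-\sigma$. Denote by $\mathcal U_\epsilon$ the compact set of controls on $[0,\sigma]$ that steer $x_0$ into $R_\epsilon$. As $\epsilon\downarrow0$, these sets decrease to the set $\mathcal U_0$ of optimal controls.

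For $u\in\mathcal U_0$ and $r\in[0,\sigma]$, let $u^r$ equal $u$ up to time $r$, and let it be generated by $k(T-\sigma-\epsilon+t,x)$ afterwards. In this shifted clock, the switch occurs at a point with $\Phi=T-\epsilon$, which lies in $\Omega$. Hence $u^r$ is well defined and belongs to $\mathcal U_\epsilon$. The path $r\mapsto u^r$ is continuous, $u^\sigma=u$, and $u^0$ does not depend on $u$. So any two optimal controls are joined by a path in $\mathcal U_\epsilon$.

If $\mathcal U_0$ were disconnected, it would be covered by two disjoint open sets that both meet it. These sets would cover $\mathcal U_\epsilon$ for small $\epsilon$, which is impossible.
\end{proof}

We now return to the setting of \cite{garg19}. There $m=1$, $U=[-u_M,u_M]$, and a $C^1$ function $V_0$ satisfies
\begin{equation}\label{gap}
\begin{gathered}
c_1\|x\|_S^2\le V_0\le c_2\|x\|_S^2,\\
|L_fV_0|\le l\|x\|_S^2,\qquad|L_gV_0|\ge k_1\|x\|_S
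\end{gathered}
\end{equation}
on an open set $D\supset S$, with positive constants. The upper bound on $|L_gV_0|$ assumed in \cite{garg19} is not needed here.

\begin{Corollary}\label{cor:gap}
In this setting, let $R_T$ be bounded. Then $T_c>0$, $\tau$ is locally Lipschitz on $D_T$, and (a)--(d) of Theorem \ref{th:main} are equivalent. If $T\le T_c$, then:
\begin{itemize}
\item[(i)] one continuous feedback steers every $x(0)\in D_T$ to $S$ before time $T$ and keeps it there, with $u(t)$ continuous and $|u(t)|\le u_M$ for all $t\ge0$;
\item[(ii)] for each $\mu\in(0,1)$, a continuous time-invariant feedback $D_T\to U$ steers every $x$ with $(1+\mu)\tau(x)<T$ to $S$ within time $(1+\mu)\tau(x)+\mu$ and keeps it there.
\end{itemize}
\end{Corollary}
\begin{proof}
The proof is in Appendix \ref{app:gap}.
\end{proof}

\begin{Remark}
Finite-time convergence from the set $\bar D\cap D$ of \cite[Thm.~3]{garg19} does not require $T\le T_c$. On that set, $\|x\|_S<c_1k_1u_M/(lc_2)$, so $\sqrt{V_0}<c_1k_1u_M/(l\sqrt{c_2})$. By \eqref{rho}, the explicit law \eqref{k0} steers every state satisfying the latter bound to $S$ in finite time, provided that its sublevel set of $V_0$ is a compact subset of $D$.
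\end{Remark}

The bounds \eqref{gap} cannot hold for $S=\{0\}$ when $n\ge2$. They force $g(0)\ne0$ and a constant sign of $L_gV_0$ on a punctured ball, although $V_0$ has a minimum on the integral curve of $g$ through the origin. Theorem \ref{th:unique} does apply to such targets.

\begin{Corollary}\label{cor:pt}
Let $S=\{0\}$. Problem \ref{P1} has a smooth solution in each of the following cases.
\begin{itemize}
\item[(i)] The system is $\dot x=Ax+Bu$ and $T>0$ is arbitrary. Either $(A,B)$ is controllable and $U$ is strictly convex, or $U$ is a box and $(A,b)$ is controllable for each column $b$ of $B$.
\item[(ii)] The system has one input and the triangular form
\begin{align*}
\dot x_i&=f_i(x_1,\dots,x_{i+1}),\quad i<n,\\
\dot x_n&=f_n(x)+g_n(x)u,
\end{align*}
with $f(0)=0$, $\partial f_i/\partial x_{i+1}>0$ and $g_n>0$. Moreover, $LT\le\ln2$, where $L$ bounds $\|\partial_x(f+gu)\|$ for $u\in U$ on a compact convex set containing $R_T$. This condition holds for all small $T$.
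\end{itemize}
\end{Corollary}
\begin{proof}
The proof is in Appendix \ref{app:pt}.
\end{proof}

In case (i), a compact set $K$ of initial states is served for every $T>\max_K\tau$, and no control serves it for $T<\max_K\tau$. The threshold in \cite{xie} is only sufficient, although the feedback obtained there is explicit and linear.

\section{Examples}\label{sec:ex}

\textit{Size of the domain.} Let $\dot x=x+u$, $S=\{0\}$, $u_M=7$ and $T=5$. With $V_0=x^2/2$, the set $D_M$ of \cite{garg19} is $\{|x|\le7/(1+2\mu_0)\}$, where the tuning parameter must satisfy $\mu_0>1/T$. So $D_M\subset(-5,5)$. Here $\tau(x)=\ln\frac7{7-|x|}$ and $T_c=\infty$, and Corollary \ref{cor:gap} gives the domain $|x|<7(1-e^{-5})\approx6.95$.

\textit{Pendulum.} Let $\ddot q=\pm\sin q+u$ with $(q,\dot q)\in\IR^2$, $|u|\le u_M$ and $S=\{0\}$. We show that Problem \ref{P1} has a smooth solution for every $u_M>0$ and every $T\le\pi$. Assumption \ref{as1} holds, because the dynamics is globally Lipschitz and the linearization at the origin is controllable.

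By Sturm comparison, a nonzero solution of $\ddot y=a(t)y$ with $a\ge-1$ has at most one zero on $[0,\sigma]$ when $\sigma<\pi$. The switching function of the maximum principle solves such an equation. So all linearizations are controllable, and an optimal control $u_1$ takes the values $\pm u_M$ with at most one switch.

Let $u_2$ be another optimal control from the same state. The difference $e=q_1-q_2$ satisfies $\ddot e=a(t)e+u_1-u_2$ with $a\ge-1$, and $e,\dot e$ vanish at both ends. Choose a nonzero solution of $\ddot y=ay$ that vanishes at the switch, or at $t=0$ if there is none, and has the sign of $u_1$ elsewhere. Integration by parts gives $\int y(u_1-u_2)\,dt=0$. The integrand is nonnegative, so $u_1=u_2$, and Theorem \ref{th:unique} applies.

\textit{A finite cut time.} Let $\dot x=u$ in $\IR^2$ with $\|u\|\le1$, and let $S$ be the closed upper half of the unit circle. The cut points are $(0,-s)$ with $s\ge0$, so $T_c=1$. Given enough time, a continuous controller can bring any compact set to a point of $S$. Nevertheless, all of $D_T$ can be served by time $T$ only if $T\le1$.

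\textit{Strict convexity is needed.} Let $\dot x=u$ in the plane $\{x\in\IR^3\;|\;x_1+x_2+x_3=0\}$, and let $U$ be the triangle $\{u_i\ge-1,\ i=1,2,3\}$ in this plane. Let $S$ consist of its vertices $a_i=3e_i-(1,1,1)$. The time from $x$ to $a_i$ is $\max_j(x-a_i)_j$. If $x_{(1)}\ge x_{(2)}\ge x_{(3)}$ are the ordered coordinates, then
\begin{align*}
\tau(x)=\max\{x_{(1)}-2,\ x_{(2)}+1\}.
\end{align*}
So Assumptions \ref{as1} and \ref{as2} hold. If $x_i$ is a smallest coordinate, then $\tau(x-ra_i)=\tau(x)+r$ for $r\ge0$. Hence $T_c=\infty$.

Now let $1\le T'<T<T'+3$. The set $R_{T'}=\bigcup_i(a_i-T'U)$ is connected, so a continuous controller must send all of it to one vertex, say $a_1$. But the point $a_2-T'a_3\in R_{T'}$ needs time $T'+3>T$ to reach $a_1$. Thus (a) of Theorem \ref{th:main} holds while (c) fails.

\section{Conclusions}\label{sec:concl}

Under Assumptions \ref{as1} and \ref{as2} and for strictly convex input sets, we showed that a smooth bounded feedback meets the deadline $T$ from the whole feasible set exactly when $T\le T_c$. For general convex input sets, uniqueness of the optimal controls together with controllable linearizations is sufficient. Two questions are not settled here. We do not know whether the cone condition can be removed from Theorem \ref{th:main}. For $T>T_c$, we proved that some compact subset of $D_T$ admits no continuous controller, but we did not characterize the subsets that admit one.

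\appendices

\section{Proof of Lemma \ref{lem:pmp}}\label{app:pmp}
\begin{proof}
We first derive the form of the maximum principle that we need. Let $P$ be a proximal normal to $E$ at $z=(t,x)\in\Sigma$, and let $(z(\cdot),u(\cdot))$ be an optimal pair with $z(0)=z$. For $0\le r<\tau(x)$, let $\Theta_r$ be the inverse of the flow map of $u$ over $[0,r]$. It is $C^1$, it sends $z(r)$ to $z$, and it maps $E$ into $E$. The covector $P(r)=P\,D\Theta_r(z(r))$ therefore solves
\begin{align}\label{adj}
\dot P(r)=-P(r)\,\partial_zF(z(r),u(r)),
\end{align}
and $P(r)(z'-z(r))\le o(\|z'-z(r)\|)$ for $z'\in E$. Backward trajectories from $z(r)$ with constant control lie in $E$, and so does the rest of the optimal trajectory. Hence
\begin{equation}\label{mp}
\begin{aligned}
P(r)F(z(r),v)&\ge0&&\text{for all $r$ and all }v\in U,\\
P(r)F(z(r),u(r))&=0&&\text{for almost all }r.
\end{aligned}
\end{equation}

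Now let $u$ be the unique optimal control from $x_0$. Let $N$ be the set of initial values $P(0)$ for which \eqref{adj} and \eqref{mp} hold along $u$ on $[0,\tau(x_0))$. This is a closed convex cone.

Let $P_j\to P\ne0$ be proximal normals at points $z_j\to z_0$. Then $z_j\in\Sigma$ for large $j$. Let $u_j$ be optimal controls from these points, extended by zero. Every weak$^*$ limit point of $(u_j)$ is optimal from $x_0$, so $u_j\to u$ on $[0,\tau(x_0)]$. The equations are affine in the control, so the trajectories and the solutions of \eqref{adj} converge uniformly. The first line of \eqref{mp} passes to the limit, and so does the second in integrated form. Thus $P\in N$, and $\mathcal N_E(z_0)\subset N$.

Let $v\in U$ be a limit point of $\frac1r\int_0^ru$ as $r\downarrow0$. Averaging the second line of \eqref{mp} over $[0,r]$ gives $PF(z_0,v)=0$ for all $P\in N$. Hence $F(z_0,v)\in\mathcal T_E(z_0)$.

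Finally, suppose that $\pm P\in N$, and write $P(r)=(p_0,p(r))$. Then $p_0+p(f+gv)=0$ along the trajectory for all $v\in U$. So $pg\equiv0$ and $p_0=-pf$. If the linearization is controllable, this forces $P=0$, and (F2) applies.
\end{proof}

\section{Proof of Lemma \ref{lem:level}}\label{app:level}
\begin{proof}
It follows from the definition that a positive combination of inward vectors is inward, and that a vector inward at $z_0$ is inward at nearby points of $E$. A partition of unity thus gives a smooth, compactly supported $Z$ that is inward on $\Sigma_*$. By compactness, there is $r>0$ with the following property. If $z\in E$, $\|z\|_{\Sigma_*}<r$ and $0<\lambda<r$, then $E$ contains the open ball of radius $r\lambda$ around $z+\lambda Z(z)$. Since $\Psi_\lambda(z')=z'+\lambda Z(z')+O(\lambda^2)$, there is $\lambda_0>0$ such that, for such $z$,
\begin{align}\label{in}
\Phi(\Psi_\lambda(z'))<0\ \ \text{if}\ \ 0<\lambda\le2\lambda_0,\ \|z'-z\|\le r\lambda/2.
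\end{align}
Decrease $\lambda_0$ so that $\lambda_0\sup\|Z\|<r/2$.

Let $\|z\|_{\Sigma_*}<r/2$. By \eqref{in}, once the function $\lambda\mapsto\Phi(\Psi_\lambda(z))$ on $[-\lambda_0,\lambda_0]$ is nonpositive, it is negative afterwards. For $z\in\Sigma_*$, it is therefore positive at $-\lambda_0$ and negative at $\lambda_0$. By continuity, the same holds for $z$ in a neighborhood of $\Sigma_*$. There the function has exactly one zero, which we call $W(z)$.

Let $z\ne z'$ be close points of this neighborhood. Their images under $\Psi_{W(z)}$ are within $C\|z-z'\|$ of each other, and the image of $z$ lies in $E$. By \eqref{in}, $W(z')\le W(z)+2C\|z-z'\|/r$. Since $W$ is bounded, it is Lipschitz. Both relations in \eqref{W} follow from the definition of $W$.
\end{proof}

\section{Proof of Corollary \ref{cor:gap}}\label{app:gap}
\begin{proof}
Put $\rho=\sqrt{V_0}$, $\alpha=l/(2c_1)$ and $\beta=k_1u_M/(2\sqrt{c_2})$. The function $v(x)=-u_M\,\textrm{sign}\,L_gV_0(x)$ is locally constant on $D\setminus S$. By \eqref{gap}, the input $u=\lambda v(x)$ with $\lambda\in[0,1]$ gives
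\begin{align}\label{rho}
\dot\rho\le\alpha\rho-\lambda\beta.
\end{align}
Below, small sublevel sets of $\rho$ are taken inside a fixed compact neighborhood of $S$ in $D$.

\textit{The assumptions hold.} Since $|L_fV_0|\le2\alpha V_0$, the flow of $f$ preserves $S$ in both directions of time. Let $\theta(x)$ be the arrival time under $u=v(x)$. By \eqref{rho}, $\tau\le\theta\le C\|x\|_S$ near $S$. So Assumption \ref{as1} holds. Applying an optimal control for $x\in D_T$ to a nearby point $x'$, and then using this bound, gives $\tau(x')\le\tau(x)+C\|x-x'\|$. Thus $\tau$ is locally Lipschitz, Assumption \ref{as2} holds, and Theorem \ref{th:main} applies.

\textit{Proof of (i).} For small $\rho_0\le\beta/(2\alpha)$, define
\begin{align}\label{k0}
k_0=v\,\min\{1,\sqrt{\rho/\rho_0}\}\ \text{ on }D\setminus S,\quad k_0=0\ \text{ on }S.
\end{align}
For $0<\rho\le\rho_0$, \eqref{rho} gives $\dot\rho\le-\frac\beta2\sqrt{\rho/\rho_0}$. So $S$ is reached within time $4\sqrt{\rho\rho_0}/\beta$ and cannot be left. After multiplication by a cutoff function, $k_0$ is a terminal law. Theorem \ref{th:suf} now gives (i).

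\textit{The cut time is positive.} Let $x\notin S$ be near $S$. Let $X$ be the vector field $f+gv(x)$ with $v(x)$ frozen, and write $e^{tX}$ for its flow. Under the law $v$, the point $x$ and all close points $x'$ follow $X$ until they arrive. When the first of $x,x'$ arrives, the other is within $C\|x-x'\|$ of $S$. Hence $\theta$ is locally Lipschitz near $S$ and outside $S$.

Gronwall's inequality gives the commutator bound
\begin{align*}
\|e^{tX}e^{sf}x-e^{sf}e^{tX}x\|\le C|s|t
\end{align*}
for $|s|\le1$ and $0\le t\le1$. For $t=\theta(x)$, the second point lies in $S$. It follows that $\theta(e^{sf}x)\le\theta(x)+C|s|\theta(x)$ for small $|s|$. At points of differentiability close to $S$, we therefore have $L_X\theta=-1$ and $|L_f\theta|\le C\theta\le1$. Every $u\in U$ equals $\lambda v(x)$ with $|\lambda|\le1$, so
\begin{align*}
L_{f+gu}\theta=-\lambda+(1-\lambda)L_f\theta\ge-1.
\end{align*}
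This inequality is linear in $\nabla\theta$, so it extends to the Clarke gradient. Hence $t+\theta(x(t))$ is nondecreasing along every trajectory near $S$ until it arrives. Optimal trajectories that start close to $S$ remain near $S$, and we conclude that $\theta=\tau$ on a neighborhood of $S$.

A point $x\notin S$ of this neighborhood lies on the optimal trajectory from $e^{-rX}x$ for small $r>0$, so it is not a cut point. Since $\|x\|_S\le M\tau(x)$, we get $T_c>0$.

\textit{Proof of (ii).} Choose $\rho_1>0$ so that $\{\rho\le3\rho_1\}$ lies in $D_T$ and in the neighborhood just found. There the law $v$ keeps $\Phi$ constant until arrival. By (F1), $F(z,v(x))\in\mathcal T_E(z)$ for $z=(t,x)\in\Sigma$ with $\rho(x)\le2\rho_1$. By the last statement of Lemma \ref{lem:avg}, the scale $h(x)$ in the proof of Theorem \ref{th:main} can be chosen so that also $Q_{h(x)}(x,v(x))<\epsilon$ for $0<\rho\le2\rho_1$. In \eqref{sel}, we may then take $k=v$ on $\{0<\rho\le\rho_1\}$.

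Replace $k$ by \eqref{k0} on $\{\rho\le\rho_0\}$, where $\rho_0<\rho_1$ is so small that $4\rho_0/\beta\le\mu$. The resulting feedback is continuous on $D_T$. Outside $\{\rho\le\rho_0\}$, it gives $\dot V\le-1$. So a trajectory with $(1+\mu)\tau(x(0))<T$ stays in $D_T$ and enters this set within time $(1+\mu)\tau(x(0))$. It reaches $S$ at most $\mu$ later and stays there.
\end{proof}

\section{Proof of Corollary \ref{cor:pt}}\label{app:pt}
\begin{proof}
In both cases, the linearization at the origin is controllable and $R_T$ is bounded, so Assumption \ref{as1} holds. We check the hypotheses of Theorem \ref{th:unique}(i) by classical arguments.

(i) The linearization is the system itself. By the maximum principle and analyticity, an optimal control takes its values at extreme points of $U$ almost everywhere. The average of two optimal controls is optimal, so the two coincide.

(ii) Let $0<\sigma<T$, and consider $\dot e=A(t)e+(0,\dots,0,\omega)^\top$ on $[0,\sigma]$. Assume that $\|A\|\le L$, that $A_{ij}=0$ for $j>i+1$, and that $A_{i,i+1}$ is continuous and positive. We use P\'olya's factorization \cite{coppel}. The fundamental matrix $H$ satisfies $\|H-I\|\le e^{Lt}-1<1$, so its leading principal minors are positive. Hence $H=H_1H_2$ with Lipschitz factors, where $H_1$ is lower triangular with positive diagonal and $H_2$ is upper triangular with unit diagonal. In the variable $y=H_1^{-1}e$, the system matrix is
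\begin{align*}
H_1^{-1}AH_1-H_1^{-1}\dot H_1=\dot H_2H_2^{-1}.
\end{align*}
The left side vanishes above the superdiagonal, and the right side is strictly upper triangular. Therefore
\begin{align}\label{chain}
\dot y_i=a_i(t)y_{i+1}\ \ (i<n),\qquad\dot y_n=a_n(t)\omega,
\end{align}
with continuous $a_i>0$. The adjoint equations are $\dot p_1=0$ and $\dot p_{i+1}=-a_ip_i$. By Rolle's theorem, $p_n$ has at most $n-1$ zeros unless $p\equiv0$.

This applies to the linearization along any optimal trajectory from $D_T\setminus S$. That linearization is thus controllable. By the maximum principle, an optimal control $u_1$ equals an endpoint of $U$ on each of at most $n$ intervals that cover $[0,\sigma]$, where $\sigma$ is the minimum time.

Let $u_2$ be another optimal control from the same state, and let $x^1,x^2$ be the trajectories. Then $e=x^1-x^2$ solves a system of the above form. Here $A$ is the mean of $\partial_x(f+gu_2)$ over the segment $[x^2,x^1]$, and $\omega=g_n(x^1)(u_1-u_2)$. So $\omega$ does not change sign on any of the above intervals. Also, $y(0)=y(\sigma)=0$.

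Suppose that $y_1\not\equiv0$. If $y_i$ has strictly alternating signs at $i$ successive points, then its increments alternate strictly over $i+1$ successive intervals. By \eqref{chain} and induction, $\omega$ has strictly alternating signs on $n+1$ successive sets of positive measure. This is impossible. Hence $y_1\equiv0$, and \eqref{chain} gives $\omega=0$, that is, $u_1=u_2$.
\end{proof}

\end{document}
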